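\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}

\title{Learning to split decision trees with optimal sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A top-down decision tree learner is driven by its splitting criterion. Balcan and Sharma proposed to learn this criterion from datasets of a common domain, within the $(\alpha,\beta)$-Tsallis entropy family. For trees of size $t$, $m$ node functions, $c$ classes and integer $\beta\le B$, they showed that $O(\epsilon^{-2}(t\log(tm)+tc\log(B+c)+\log\frac1\delta))$ datasets suffice. We show that the worst-case sample complexity is
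\[
\Theta\Big(\frac1{\epsilon^2}\Big(s\log\frac{2m}{s}+\log c+\log\frac1\delta\Big)\Big),\qquad s=\min\{t,m\},
\]
for all $t,m\ge10$. The upper bound holds for empirical risk minimization over all real $\alpha,\beta>0$. The lower bound holds already for $\beta=1$, even if the learner may output an arbitrary criterion. For a fixed number of classes we also determine the dependence on the dataset size $n$: the first term becomes $\min\{s\log\frac{2m}{s},\log n\}$. Logarithmically many datasets then suffice for trees and random forests of any size.
\end{abstract}

\section{Introduction}

Most decision trees are grown greedily, one split at a time, with each split chosen to reduce some measure of impurity. Gini impurity, Shannon entropy and the criterion of Kearns and Mansour \cite{KM96} are the best known measures, and which of them works best depends on the data. Balcan and Sharma \cite{BS24} placed all three in one family with two parameters, the $(\alpha,\beta)$-Tsallis entropies, and asked how many datasets from a domain are needed to tune it. Their main result \cite[Theorem 3.3]{BS24} is that empirical risk minimization (ERM) over $\alpha>0$ and $\beta\in\{1,\dots,B\}$ is $\epsilon$-optimal with probability $1-\delta$, given
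\begin{equation}\label{eq:old}
O\Big(\frac1{\epsilon^2}\Big(t\big(\log m+\log t+c\log(B+c)\big)+\log\frac1\delta\Big)\Big)
\end{equation}
datasets. Here $t$ is the size of the tree, $m$ the number of node functions and $c$ the number of classes. They left lower bounds as an open problem.

Each sample in this problem is an entire dataset, so the factors in \eqref{eq:old} are expensive. Which of them are necessary? In this work we find the optimal dependence on every quantity that appears in \eqref{eq:old}.

\subsection{Our contributions}

Throughout, $\log$ has base $2$ and
\[
\Lambda=s\log\frac{2m}{s},\qquad s=\min\{t,m\}.
\]
Thus $\Lambda=t\log(2m/t)$ for $t\le m$, and $\Lambda=m$ for $t\ge m$.

\begin{itemize}
\item We show that ERM needs only $O(\epsilon^{-2}(\min\{\Lambda+\log c,\ c\log n,\ \sqrt n\}+\log\frac1\delta))$ datasets when each has at most $n$ examples (Theorem~\ref{thm:upper}). The term $tc\log(B+c)$ of \eqref{eq:old} drops to $\log c$, and $\beta$ may be any positive real number. The main step is to show that two boundary curves in the $(\alpha,\beta)$-plane meet in only polynomially many components as a function of $c$.

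\item We prove lower bounds of order $\epsilon^{-2}(\min\{\Lambda,\log n\}+\log\frac1\delta)$ and, for large $n$, $\epsilon^{-2}\log c$ (Theorem~\ref{thm:lower}). They match the upper bound for all $c$ when $n$ is unrestricted, as it is in \eqref{eq:old}, and for all $n$ above a constant when $c$ is fixed. We construct datasets on which the greedy learner reads off the digits of a function of its own parameter, and one chosen digit changes the loss by a constant.

\item We extend the bounds that depend on $n$ to random forests, with no dependence on the number or the size of the trees (Corollary~\ref{cor:forest}).
\end{itemize}

We do not determine the joint dependence on $n$ and $c$ when both grow. The absolute constants in our proofs are large, and we have not tried to optimize them.

\subsection{Related work}

{\it Splitting criteria.} Tsallis entropy was used as a splitting criterion by Wang, Song and Xia \cite{WSX16}. Up to scaling and reparameterization, the two-parameter family is the entropy of Sharma and Mittal \cite{SM75}. The tuning problem we study is due to \cite{BS24}, as is the observation that comparing two splits involves only six leaves. To our knowledge \eqref{eq:old} is the best previous bound, and no lower bound was known.

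{\it Data-driven algorithm design.} Gupta and Roughgarden \cite{GR16} and Balcan, Nagarajan, Vitercik and White \cite{BNVW17} analyze greedy algorithms by listing all the comparisons that could ever be made, and our upper bound follows this plan. For tree search with linear combinations of path-wise scores, \cite{BDSV18,BPSV22} give bounds quadratic in the depth. Nguyen and Nguyen \cite{NN26} prove upper and lower bounds for tuning with piecewise polynomial objectives, a class that does not contain ours. Lower bounds in which an algorithm progressively locates its own parameter appear in \cite{BNVW17} for clustering, and resemble bit extraction in neural networks \cite{BMM98}. We have to implement such a search using class counts alone, and to control the behavior of every other criterion on the same datasets.

{\it Counting sign patterns.} We pass from connected components to sign patterns by the method of Warren \cite{War68} and Karpinski and Macintyre \cite{KM97}. General bounds for Pfaffian functions \cite{Kho91,KM97,BNS25} can handle real $\beta$, but they are quadratic in the number of exponentials involved and so cost at least $c^2$ here. Koiran, Portier and Tavenas \cite{KPT15} showed that a sum of a bounded number of powers of sparse polynomials has polynomially many real roots, whatever the powers. Their Wronskian argument treats one $\beta$ at a time, and would leave an additive $\log B$. Our Lemma~\ref{lem:components} is a two-variable counterpart in which the power is itself an unknown. We prove it by running Khovanskii's induction \cite{Kho91} with exponential sums as coefficients.

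\section{Preliminaries and definitions}\label{sec:prelim}

A dataset $D$ consists of at most $n$ examples from a domain $\cX$, with labels in $[c]=\{1,\dots,c\}$, where $n,c\ge2$. The node function class $\cF$ is an ordered set of $m$ functions $\cX\to\{0,1\}$, which we also call tests. A {\it criterion} is any real function $g$ on the probability simplex in $\R^c$. The $(\alpha,\beta)$-Tsallis criterion is
\[
g_{\alpha,\beta}(p)=\frac1{\alpha-1}\Big(1-\Big(\sum_{i=1}^cp_i^\alpha\Big)^\beta\Big),\qquad\alpha,\beta>0,
\]
extended by continuity to $g_{1,\beta}(p)=-\beta\sum_ip_i\ln p_i$.

The {\it count vector} $v$ of a set of examples lists the number of examples of each class. We write $|v|=\sum_iv_i$ and call $v/|v|$ the distribution of the set. Put $G(v)=|v|\,g(v/|v|)$ and $G(0)=0$. If a test divides a leaf with count vector $v$ into parts with count vectors $v'$ and $v''$, its {\it gain} at that leaf is $G(v)-G(v')-G(v'')$.

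\paragraph{The top-down learner.} We use Algorithm 1 of \cite{BS24}. It starts from a single leaf and runs for $t$ rounds. In each round it finds a pair $(l,f)$ of maximum gain among all leaves $l$ and all $f\in\cF$, and splits $l$ by $f$. Each final leaf is labeled by a most frequent class. Ties between gains are not specified in \cite{BS24}. We break them in favor of the first $f$, and then the leftmost $l$. The upper bound holds for any deterministic rule that does not look at the parameters, and Remark~\ref{rem:ties} discusses variants for the lower bound.

Let $L_g(D)$ be the fraction of $D$ misclassified by the tree grown on $D$ with criterion $g$, and write $L_{\alpha,\beta}$ when $g=g_{\alpha,\beta}$. A learner sees independent datasets $D_1,\dots,D_N$ from an unknown distribution $\cD$. Its output $g$ is {\it $\epsilon$-optimal} for a parameter set $\mathcal P\subseteq(0,\infty)^2$ if
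\[
\E_{D\sim\cD}L_g(D)\le\inf_{(\alpha,\beta)\in\mathcal P}\E_{D\sim\cD}L_{\alpha,\beta}(D)+\epsilon .
\]
ERM outputs a minimizer of $\sum_iL_{\alpha,\beta}(D_i)$ over $\mathcal P$.

\subsection{Background from learning theory}

The pseudo-dimension of a class of real functions is the largest $N$ for which there are inputs $D_1,\dots,D_N$ and thresholds $r_1,\dots,r_N$ such that $(\I[L(D_i)\ge r_i])_{i\le N}$ takes all $2^N$ values as $L$ ranges over the class. We use two standard results.

\begin{theorem}[see \cite{LLS01}]\label{thm:uc}
For a class of $[0,1]$-valued functions of pseudo-dimension $d$, a sample of size $O(\epsilon^{-2}(d+\log\frac1\delta))$ ensures that, with probability at least $1-\delta$, every function has empirical mean within $\epsilon$ of its expectation.
\end{theorem}

\begin{theorem}[{\cite[Theorem 5.2]{AB99}}]\label{thm:agnostic}
Let $d\ge1$ and $0<\epsilon,\delta\le1/100$. Suppose that for every distribution on $[d]\times\{0,1\}$ an algorithm, given $N$ samples, outputs with probability at least $1-\delta$ a classifier $[d]\to\{0,1\}$ whose error is within $\epsilon$ of the least possible. Then $N=\Omega(\epsilon^{-2}(d+\log\frac1\delta))$.
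\end{theorem}

\section{Learning to split with real parameters}\label{sec:upper}

In this section we describe the boundaries across which the learner changes its behavior, and then count the regions that they form.

\subsection{Comparison functions}

An {\it exponential sum of length at most $\ell$} is a function $\alpha\mapsto\sum_{i=1}^\ell a_ie^{\lambda_i\alpha}$ with real $a_i,\lambda_i$. A {\it comparison function} is a function on $\R^2$ of the form
\[
F(\alpha,\beta)=\sum_{j=1}^6\omega_jS_j(\alpha)^\beta,
\]
where the $\omega_j$ are real and the $S_j$ are positive exponential sums of length at most $c$.

For a count vector $v\ne0$ let $S_v(\alpha)=\sum_{i:v_i>0}(v_i/|v|)^\alpha$, and let $S_0=1$. For $\alpha\ne1$, the gain of the split $v=v'+v''$ under $g_{\alpha,\beta}$ is
\begin{equation}\label{eq:gain}
\frac{|v'|S_{v'}(\alpha)^\beta+|v''|S_{v''}(\alpha)^\beta-|v|S_v(\alpha)^\beta}{\alpha-1}.
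\end{equation}
So the difference of two gains is a comparison function divided by $\alpha-1$. The following lemma, proved in Appendix~\ref{app:components}, is what gives logarithmic dependence on $c$.

\begin{lemma}\label{lem:components}
There is an absolute constant $C$ such that, for all $c\ge2$, all comparison functions $F,F'$ and all reals $a,a'$, the set $\{F=a,\ F'=a'\}\subseteq\R^2$ has at most $c^C$ connected components.
\end{lemma}

Taking $F'=F$ and $a'=a$ covers a single level set. Warren's method now bounds the number of sign patterns. We include the argument because exact ties must be counted too.

\begin{lemma}\label{lem:signs}
For comparison functions $F_1,\dots,F_K$, the vector of signs $(\operatorname{sign}F_i)_{i\le K}\in\{-1,0,1\}^K$ takes at most $13c^CK^2$ values on $\R^2$.
\end{lemma}

\begin{proof}
Pick a witness point for each sign vector that occurs. Let $\eta>0$ be smaller than every nonzero value of any $|F_i|$ at a witness. Choose levels
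\[
-\eta<a_{i1}<a_{i2}<0<a_{i3}<a_{i4}<\eta
\]
so that no point satisfies three of the $4K$ equations $F_i=a_{il}$. Almost every choice works, since the image of a smooth map $\R^2\to\R^3$ has measure zero. For a sign vector $\sigma$ that occurs, let $P_\sigma$ be the set on which, for each $i$, we have $F_i\le a_{i1}$, $a_{i2}\le F_i\le a_{i3}$ or $F_i\ge a_{i4}$, according as $\sigma_i=-1$, $0$ or $1$. These sets are closed, nonempty and pairwise disjoint.

Take a point of $P_\sigma$ that satisfies as many of the $4K$ equations as possible, and let $Y$ be the solution set of the equations it satisfies ($Y=\R^2$ if there are none). No point of $Y\cap P_\sigma$ satisfies a further equation, so $Y\cap P_\sigma$ is open as well as closed in $Y$. Hence $P_\sigma$ contains a whole component of $Y$. There are at most $1+4K+\binom{4K}2\le13K^2$ sets $Y$, each with at most $c^C$ components, and no component lies in two of the $P_\sigma$.
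\end{proof}

\subsection{Sample complexity of ERM}

\begin{theorem}\label{thm:upper}
Let $\mathcal P$ be any nonempty subset of $(0,\infty)^2$, and put
\[
d=\min\{\Lambda+\log c,\ c\log n,\ \sqrt n\}.
\]
The class $\{L_{\alpha,\beta}:(\alpha,\beta)\in\mathcal P\}$ has pseudo-dimension $O(d)$. For all $\epsilon,\delta\in(0,1)$ and every distribution $\cD$, ERM on $O(\epsilon^{-2}(d+\log\frac1\delta))$ datasets is $\epsilon$-optimal for $\mathcal P$ with probability at least $1-\delta$. The implied constants are absolute.
\end{theorem}

\begin{proof}
For a dataset $D$, consider the subsets of $D$ defined by at most $t$ conditions of the form $f=0$ or $f=1$ with $f\in\cF$. Every leaf and every candidate child examined by the learner is such a subset, whatever the parameters. Let $V(D)$ consist of $0$ and the count vectors of these subsets, taken up to permutation of the coordinates. Note that $|v|$ and $S_v$ are invariant under such permutations. The quantity $M=\max_D|V(D)|$ satisfies
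\begin{equation}\label{eq:M}
M\le1+2^s(em/s)^s,\qquad M\le(n+1)^c,\qquad M\le(n+1)e^{\pi\sqrt{2n/3}}.
\end{equation}
For the first bound, a nonempty subset is described by at most $s$ distinct tests and one value for each. The second counts all possible vectors. The third uses the classical bound $e^{\pi\sqrt{2j/3}}$ on the number of partitions of an integer $j$.

Fix $D_1,\dots,D_N$. By \eqref{eq:gain}, for $\alpha\ne1$ the outcome of every comparison of two gains on these datasets is determined by the sign of $\alpha-1$ and the signs of a fixed list of at most $NM^6$ comparison functions. By induction on the rounds, these signs determine all $N$ trees. On the line $\alpha=1$ the criteria are positive multiples of each other and give the same trees. Each $S_v$ has length at most $c'=\min\{c,n\}$. By Lemma~\ref{lem:signs}, applied with $c'$ in place of $c$, the $N$-tuple of trees takes at most
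\[
26(c')^CN^2M^{12}+1
\]
values. If the datasets are shattered, this number is at least $2^N$, so $N=O(\log M+\log c')$. By \eqref{eq:M} this is $O(d)$. Theorem~\ref{thm:uc} with accuracy $\epsilon/2$ gives the guarantee for ERM.
\end{proof}

The choice $\mathcal P=(0,\infty)\times[B]$ is the setting of \eqref{eq:old}. The proof applies unchanged to any $[0,1]$-valued loss determined by the tree and the instance, such as the error on held-out examples.

\subsection{Extension to random forests}

A random forest runs the top-down learner with a common criterion on $n_t$ random resamples of $D$, each with at most $n$ examples, and aggregates the trees. Its loss on $D$ is its error averaged over the resampling, which does not depend on the criterion. For $n_t=o(\sqrt n)$, the bound of \cite[Theorem 5.1]{BS24} is \eqref{eq:old} with the first term multiplied by $n_t\log n$.

\begin{corollary}\label{cor:forest}
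For random forests with any $n_t$, $t$ and $\cF$, ERM over any $\mathcal P\subseteq(0,\infty)^2$ is $\epsilon$-optimal with probability at least $1-\delta$, given $O(\epsilon^{-2}(\min\{c\log n,\sqrt n\}+\log\frac1\delta))$ datasets.
\end{corollary}

\begin{proof}
The last two bounds in \eqref{eq:M} count all vectors with $|v|\le n$, up to permutation. Apply Lemma~\ref{lem:signs} to all the comparison functions that these vectors produce through \eqref{eq:gain}. This divides $(0,\infty)^2$ into $2^{O(\min\{c\log n,\sqrt n\})}$ classes, such that parameters in one class give the same tree on every dataset, and hence the same forest loss. Hoeffding's inequality and a union bound over the classes finish the proof.
\end{proof}

\section{Lower bounds for learning to split}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is tight for the simplest node functions, the coordinates of the Boolean cube.

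\begin{theorem}\label{thm:lower}
Let $t,m\ge10$ and $c\ge2$, and let $\cF$ consist of the coordinates of $\cX=\{0,1\}^m$. Let $\mathcal P\supseteq[2,5]\times\{1\}$, $0<\epsilon\le1/400$ and $0<\delta\le1/100$. Suppose that for every $\cD$ a learner, given $N$ datasets, outputs with probability at least $1-\delta$ a criterion that is $\epsilon$-optimal for $\mathcal P$. The criterion need not belong to the Tsallis family. Then
\begin{enumerate}
\item[(i)] $N=\Omega\big(\epsilon^{-2}(\min\{\Lambda,\log n\}+\log\frac1\delta)\big)$ if $n$ is at least an absolute constant;
\item[(ii)] $N=\Omega(\epsilon^{-2}\log c)$ if $n$ is large enough in terms of $c$.
\end{enumerate}
The implied constants are absolute. In particular, for large $n$ the sample complexity is
\[
\Theta\big(\epsilon^{-2}(\Lambda+\log c+\log\tfrac1\delta)\big).
\]
\end{theorem}

We first estimate the gain of cutting a nearly pure set out of a much larger leaf. To first order it is linear in the counts. We then show that the learner can be made to execute any adaptive sequence of linear comparisons, and finally we choose the comparisons.

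\subsection{Estimates for the gain}

In this subsection and the next, $\alpha\in[2,5]$, $\beta=1$, and implied constants depend only on $c$. We multiply all Tsallis gains by $\alpha-1$, so that by \eqref{eq:gain} the gain of a split is $H(v')+H(v'')-H(v)$, where $H(v)=|v|S_v(\alpha)$. With $p=v/|v|$,
\[
\partial_iH(v)=\alpha p_i^{\alpha-1}-(\alpha-1)\sum_lp_l^\alpha .
\]
Thus $\nabla H$ is a bounded Lipschitz function of $p$, uniformly in $\alpha$. Boundedness gives the following.

\begin{enumerate}
\item[(G1)] Deleting $r$ examples from a leaf changes the gain of any test by $O(r)$. In particular the gain is $O(r)$ if the test cuts off at most $r$ examples, or if the leaf has at most $r$ examples outside class $1$.
\end{enumerate}

Let $\phi(x,y)=x^\alpha-y^\alpha-\alpha y^{\alpha-1}(x-y)$, which is nonnegative for $x,y\ge0$. Bernoulli's inequality $u^\alpha\ge1+\frac\alpha2(u^2-1)$ at $u=x/y$ gives $\phi(x,y)\ge y^{\alpha-2}(x-y)^2$. This is at least $(x-y)^2/8$ for $y\in[\frac12,1]$. If a leaf and its children have distributions $p,p',p''$, the gain equals $\sum_i\big(|v'|\phi(p_i',p_i)+|v''|\phi(p_i'',p_i)\big)$. Hence:

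\begin{enumerate}
\item[(G2)] If $p_1\ge\frac12$, the gain is at least $|v'|(p_1'-p_1)^2/8$.
\end{enumerate}

Let $\bar q=(2c^2,c^2,c-2,c-3,\dots,1)\in\mathbb Z^c$, which is $(8,4)$ for $c=2$, and let $q=\bar q/|\bar q|$. The entries of $q$ are distinct and positive, $\frac47\le q_1\le\frac23$, and $q_2\ge\frac27$. With $e_1=(1,0,\dots,0)$, define $\gamma(\alpha)=\nabla H(e_1)-\nabla H(q)$. Explicitly,
\begin{equation}\label{eq:gamma}
\gamma_i(\alpha)=\alpha\I[i=1]-(\alpha-1)-\alpha q_i^{\alpha-1}+(\alpha-1)\sum_lq_l^\alpha .
\end{equation}
Since $\gamma_1=\phi(1,q_1)+\sum_{i\ge2}\phi(0,q_i)$, we have $\gamma_1(\alpha)\ge1/72$.

\subsection{Simulating a program by the top-down learner}

Call a vector in $\mathbb Z^c$ {\it admissible} if its entries are even and nonnegative and none exceeds the first. Sums of admissible vectors are admissible.

\begin{definition}
A {\it program} of depth $h$ consists of finite alphabets $\Sigma_1,\dots,\Sigma_h$ with $\Sigma_h=\{0,1\}$, and an admissible vector $\Delta_u$ for every word $u\in\Sigma_1\times\dots\times\Sigma_j$, $1\le j\le h$. Its {\it size} is $2^h\sum_u|\Delta_u|$. It {\it outputs $b$ at $\alpha$} if there is a word $w_1\cdots w_h$ with $w_h=b$ such that
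\begin{equation}\label{eq:margin}
\big\langle\gamma(\alpha),\ \Delta_{w_1\cdots w_{j-1}w_j}-\Delta_{w_1\cdots w_{j-1}a}\big\rangle\ge1\qquad\text{for all }j\le h,\ a\in\Sigma_j\setminus\{w_j\}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:sim}
Consider a program of depth $h$ and size at most $R$, where $R\ge h^2$ is an even integer. Suppose $t\ge h+8$ and $m\ge3+\sum_j|\Sigma_j|$. There are datasets $D^0,D^1$ with $n'=O(R^{12})$ examples each, and numbers $\ell\ge0$ and $\lambda\ge\frac14$, such that:
\begin{enumerate}
\item[(a)] For every criterion $g$ there is a bit $b(g)$ with $L_g(D^b)\ge\ell+\lambda\I[b\ne b(g)]$ for $b=0,1$.
\item[(b)] If the program outputs $b^*$ at $\alpha$, then $L_{\alpha,1}(D^b)=\ell+\lambda\I[b\ne b^*]$ for $b=0,1$.
\end{enumerate}
The numbers $n'$ and $\lambda$ depend only on $c$, $h$ and $R$.
\end{proposition}

\begin{proof}
{\it Construction.} Call the first coordinate $x_0$. Among the others, designate a {\it selector} $x_{j,a}$ for each $j\le h$ and $a\in\Sigma_j$, and two {\it keys} $\kappa,\kappa'$. The coordinate $x_0$ and all unused coordinates are $0$ on every example.

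Working from longer words to shorter ones, define
\[
\tau_u=\sum_{u'\text{ properly extends }u}\xi_{u'},\qquad\xi_u=\Delta_u+\tau_u .
\]
For the empty word only $\tau_\varnothing$ is defined this way. All these vectors are admissible. From $\tau_u=\sum_a(\Delta_{ua}+2\tau_{ua})$ we get $\tau_\varnothing=\sum_u2^{\operatorname{length}(u)-1}\Delta_u$, so $|\tau_\varnothing|\le R$.

Let $W=C_0R^2$, where the integer $C_0$ is large enough in terms of $c$. Both datasets consist of the following groups. Selectors are constant on each group.

\begin{center}
\begin{tabular}{lll}
\toprule
Group & Count vector & Selectors equal to $1$\\
\midrule
bulk & $2W^6\bar q$ & none\\
anchor $A_j$, $1\le j\le h$ & $2(h+1-j)W^5e_1$ & $x_{j,a}$ for all $a\in\Sigma_j$\\
trigger $Z_a$, $a\in\{0,1\}$ & $2W^4\bar q$ & $x_{h,1-a}$\\
card $E_u$, $u$ of length $j\ge1$ & $\xi_u$ & $x_{j,u_j}$, and $x_{i,a}$ for $i<j$, $a\ne u_i$\\
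card $E_\varnothing$ & $(R-|\tau_\varnothing|)e_1$ & none\\
\bottomrule
\end{tabular}
\end{center}

The cards hold exactly $R$ examples in total. To assign the keys, first give $\kappa=1$ to exactly half the examples of each class in each group, and $\kappa=0$ to the rest. To obtain $D^b$, make two changes:
\begin{itemize}
\item in $Z_b$, switch $W^4$ examples of class $1$ from $\kappa=0$ to $\kappa=1$;
\item in $A_h$, switch $W^4$ examples from $\kappa=1$ to $\kappa=0$.
\end{itemize}
Call the bulk examples of class $2$ {\it hidden}. Set $\kappa'=1-\kappa$ on hidden examples and $\kappa'=\kappa$ on all others.

The number of examples is $n'=2W^6|\bar q|+O(h^2W^5)=O(R^{12})$. Let $\lambda$ be the fraction that are hidden. Since $q_2\ge\frac27$, we have $\lambda\ge\frac14$ for large $C_0$. Let $\ell$ be the fraction that are neither hidden nor of class $1$.

\medskip\noindent{\it Step 1: the loss of any tree.} Say that a hidden example is {\it exposed} if its path tests both keys. A leaf whose path tests both keys with different outcomes contains only hidden examples, and makes no errors. Any other leaf contains no exposed example. It meets each group in the empty set, the whole group, or the part on which one or both keys take a given common value. Class $1$ is a most frequent class in each such set, and hence in the leaf. The number of errors at this leaf is therefore its number of examples outside class $1$. So on either dataset, a tree with majority labels has loss
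\begin{equation}\label{eq:loss}
\ell+\frac{\#\{\text{hidden examples that are not exposed}\}}{n'} .
\end{equation}

Until a key is tested on it, the bulk lies in one leaf, which is a union of groups. We call this the {\it main leaf}.

\medskip\noindent{\it Step 2: no criterion exposes examples in both datasets.} Fix any criterion $g$. A test that halves every class has gain $0$, since $G$ is homogeneous of degree one. Such a test is never selected, because $x_0$ also has gain $0$ and wins ties. In $D^b$, both keys halve every class of the main leaf whenever that leaf contains both of $A_h,Z_b$ or neither of them.

Suppose a key is tested at the main leaf in both runs, and consider in each run the earlier tests on the path of the bulk. Only $x_{h,0}$ and $x_{h,1}$ can separate $A_h$, $Z_0$ or $Z_1$ from the bulk, so each of the two lists contains one of these selectors. The lists agree up to and including the first such selector. Indeed, by induction the two main leaves consist of the same groups, so all tests other than keys have the same gains in both, and the keys have gain $0$ in both. The test used at a leaf is always the first one of maximum gain at that leaf, so it is the same in both runs.

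Let $x_{h,b}$ be this common selector. It removes $A_h$ and $Z_{1-b}$ from the main leaf. From then on, in $D^{1-b}$, the keys have gain $0$ at the main leaf and are never selected there. This is a contradiction. Together with \eqref{eq:loss} it proves (a).

\medskip
For (b), use $g_{\alpha,1}$ and let $w_1\cdots w_h$ satisfy \eqref{eq:margin} with $w_h=b^*$. By Step 2 and \eqref{eq:loss}, it is enough to show that all hidden examples of $D^{b^*}$ are exposed after $h+8$ rounds. The remaining steps concern this dataset.

\medskip\noindent{\it Step 3: round $j\le h$ splits the main leaf by $x_{j,w_j}$.} Assume this for the earlier rounds. The main leaf then consists of the bulk, $A_j,\dots,A_h$, both triggers and some cards. Every other leaf consists of an anchor and some cards, so by (G1) all gains there are $O(R)$. At the main leaf, keys and constant coordinates have gain $0$. The selectors $x_{i,a}$ with $i<j$ cut off only cards and have gain $O(R)$.

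Any set of examples containing the bulk has distribution $q+O(h^2/W)$. For $i\ge j$, the selector $x_{i,a}$ cuts off $A_i$ and $O(W^4)$ other examples. Delete those other examples using (G1), and let $\tilde v$ be the count vector of what remains of the leaf. The gain is
\[
\int_0^{|A_i|}\big(\partial_1H(e_1)-\partial_1H(\tilde v-re_1)\big)\,dr+O(W^4)=2(h+1-i)\gamma_1W^5+O(h^3W^4).
\]
Since $\gamma_1\ge1/72$ and $h^3\le R^2=W/C_0$, the best split uses one of the selectors $x_{j,a}$ at the main leaf.

To compare these, put $u=w_1\cdots w_{j-1}$. A card whose word has length at least $j$ is in the main leaf exactly when its word begins with $u$. Cards with shorter words have $x_{j,a}=0$. The cards cut off by $x_{j,a}$ therefore have total count vector
\[
\xi_{ua}+\sum_{a'\ne a}\tau_{ua'}=\Delta_{ua}+\sum_{a'\in\Sigma_j}\tau_{ua'} .
\]
The selector also cuts off $A_j$ and, if $j=h$, one of the two triggers, which have equal count vectors. So it cuts off a set with count vector $v^\circ+\Delta_{ua}$, where $v^\circ$ does not depend on $a$.

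Let $v$ be the count vector of the main leaf. For $v'$ on the segment from $v^\circ+\Delta_{ua}$ to $v^\circ+\Delta_{uw_j}$, the distribution of $v'$ is $e_1+O(1/W)$ and that of $v-v'$ is $q+O(h^2/W)$. The gradient of $v'\mapsto H(v')+H(v-v')$ on this segment is thus $\gamma(\alpha)+O(h^2/W)$. For $a\ne w_j$, the gain of $x_{j,w_j}$ exceeds that of $x_{j,a}$ by
\[
\langle\gamma(\alpha),\Delta_{uw_j}-\Delta_{ua}\rangle+O(Rh^2/W)\ge1-O(1/C_0)>0 .
\]
This completes the induction.

\medskip\noindent{\it Step 4: eight more rounds expose all hidden examples.} After round $h$ the main leaf consists of the bulk, $Z_{b^*}$ and some cards. The bulk and $Z_{b^*}$ both have distribution $q$, so by (G1) every selector has gain $O(R)$ there. With the cards deleted, the side on which a given key equals $1$ has count vector $v'=(W^6+W^4)\bar q+W^4e_1$. Its share of class $1$ exceeds $q_1$ by $W^4(1-q_1)/|v'|$. By (G2) and (G1), each key has gain $\Omega(W^2)-O(R)$.

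For large $C_0$ this exceeds the gain of every selector at the main leaf, and every gain at the leaves cut off in rounds $1,\dots,h-1$. So until the main leaf is split by a key, the learner can only make splits of positive gain within the set cut off in round $h$. That set consists of $A_h$, $Z_{1-b^*}$ and one card. It has at most six distinct feature vectors, and so admits at most five such splits. Hence a key splits the main leaf by round $h+6$.

In each of the two children, the other key cuts off exactly the hidden examples. There are $\Omega(W^6)$ of these and none has class $1$, so the gain is $\Omega(W^6)$ by (G2). In the next two rounds every other candidate either cuts off $O(W^4)$ examples, or acts on a leaf with $O(W^4)$ examples outside class $1$. Its gain is $O(W^4)$ by (G1). These two rounds therefore split both children by the other key, and all hidden examples are exposed.
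\end{proof}

\subsection{Proof of the lower bound}

Say that $d\ge1$ programs over the same alphabets are {\it shattered} if, for every $\sigma\in\{0,1\}^d$, there is an $\alpha\in[2,5]$ at which the $i$-th program outputs $\sigma_i$ for all $i$.

\begin{lemma}\label{lem:reduction}
Suppose $d$ shattered programs satisfy the hypotheses of Proposition~\ref{prop:sim} with a common $R$, and $n'\le n$. Then the learner in Theorem~\ref{thm:lower} needs $N=\Omega(\epsilon^{-2}(d+\log\frac1\delta))$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Let $D_i^b$, $\ell_i$ and $b_i(g)$ be given by Proposition~\ref{prop:sim} for the $i$-th program. The number $\lambda$ is the same for all $i$. Given a distribution $Q$ of pairs $(i,b)\in[d]\times\{0,1\}$, let $\cD$ be the distribution of $D_i^b$. Convert a sample from $Q$ into a sample from $\cD$, run the learner to obtain $g$, and output the classifier $\hat\sigma(i)=b_i(g)$. By (a), and by (b) together with shattering,
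\[
\E_\cD L_g\ge\E_Q\ell_i+\lambda\operatorname{err}_Q(\hat\sigma),\qquad
\inf_{\mathcal P}\E_\cD L_{\alpha,\beta}\le\E_Q\ell_i+\lambda\min_\sigma\operatorname{err}_Q(\sigma).
\]
If $g$ is $\epsilon$-optimal, then $\hat\sigma$ has excess error at most $\epsilon/\lambda\le4\epsilon$. Theorem~\ref{thm:agnostic} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Absent classes do not affect $g_{\alpha,\beta}$, and any criterion restricts to a criterion on two classes. We may therefore take $c=2$, so that $q=(\frac23,\frac13)$ and all constants are absolute. From \eqref{eq:gamma}, $\gamma(2)=\frac19(2,-10)$ and $\gamma(5)=\frac1{81}(45,-285)$. The continuous function $\theta(\alpha)=-\gamma_2(\alpha)/\gamma_1(\alpha)$ thus takes every value in $[5,6]$.

Let $k\ge2$ and $r\ge1$ be integers, and put $K=k^r$. For each $z\in\{0,\dots,K-1\}$ choose $\alpha_z\in[2,5]$ with $\theta(\alpha_z)=5+z/K$. We build programs of depth $h=r+1$ whose first $r$ letters at $\alpha_z$ are the base-$k$ digits of $z$, most significant first. Let $\Sigma_j=\{0,\dots,k-1\}$ for $j\le r$, and let $z(u)$ be the least integer whose $r$ digits begin with the word $u$. For $u$ of length less than $r$, set
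\[
\Delta_{u0}=72kK\,(14,2),\qquad\Delta_{ua}=\Delta_{u(a-1)}-72\,\big(10K+2z(ua)-1,\ 2K\big)\quad(1\le a<k).
\]
The first entries are at least $144kK$ and the second entries lie in $[0,144kK]$, so these vectors are admissible. Moreover
\[
\langle\gamma(\alpha_z),\Delta_{ua}-\Delta_{u(a-1)}\rangle=72\gamma_1(\alpha_z)\big(2(z-z(ua))+1\big).
\]
This is at least $1$ if $z\ge z(ua)$, and at most $-1$ otherwise. So if the digits of $z$ begin with $u$, the next digit of $z$ satisfies \eqref{eq:margin}.

Let $d=\lfloor\log K\rfloor$. The $d$ programs differ only at the last level. In the $i$-th program, for $u$ of length $r$, set $\Delta_{ub}=72e_1$ if $b$ is the $i$-th least significant bit of $z(u)$, and $\Delta_{ub}=0$ otherwise. At $\alpha_z$ this program outputs the $i$-th bit of $z$. Hence the programs are shattered. We can take $R=O(K^4)$, so $n'\le K^{C_1}$ for an absolute constant $C_1$. Lemma~\ref{lem:reduction} applies provided
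\begin{equation}\label{eq:budget}
r\le t-9,\qquad rk\le m-5,\qquad k^r\le X:=n^{1/C_1}.
\end{equation}

First take $r=\min\{t-9,\lfloor(m-5)/2\rfloor\}$ and $k=\lfloor(m-5)/r\rfloor$. Since $t,m\ge10$, we have $s/10\le r\le s$ and $k\ge\max\{2,m/(4s)\}$. So $2m/s\le8k\le k^4$, and $r\log k\ge\Lambda/40$. If $k^r\le X$ we are done. Otherwise, assuming $n\ge2^{C_1}$, replace $k$ by $\min\{k,\lfloor X\rfloor\}$, and then replace $r$ by the largest integer with $k^r\le X$. Neither number increases, so \eqref{eq:budget} holds. Now $k^{2r}\ge k^{r+1}>X$, so $r\log k=\Omega(\log n)$. In both cases $d=\Omega(\min\{\Lambda,\log n\})$.

\medskip
(ii) We claim that $\gamma_1,\dots,\gamma_c$ are linearly independent functions on $[2,5]$. For reals $a_i$ with sum $\bar a$, \eqref{eq:gamma} gives
\[
\sum_ia_i\gamma_i(\alpha)=\alpha a_1-(\alpha-1)\bar a+\sum_iq_i^{\alpha-1}\big((\alpha-1)\bar aq_i-\alpha a_i\big).
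\]
The functions $1$, $\alpha$, $q_i^{\alpha-1}$ and $\alpha q_i^{\alpha-1}$ are linearly independent, because the $q_i$ are distinct numbers in $(0,1)$. If the sum vanishes identically, the coefficient of $q_i^{\alpha-1}$ gives $\bar a=0$, and that of $\alpha q_i^{\alpha-1}$ then gives $a_i=0$. This proves the claim.

It follows that there are $\alpha_0,\dots,\alpha_{c-1}\in[2,5]$ for which the vectors $\gamma(\alpha_z)$ form a basis of $\R^c$. Let $d=\lfloor\log c\rfloor$. For each $i\le d$ there is a vector $\Delta$ such that $\langle\gamma(\alpha_z),\Delta\rangle$ is positive when the $i$-th bit of $z$ is $1$, and negative when it is $0$. After rational approximation and scaling, $\Delta$ has even integer entries and these inner products have absolute value at least $1$. The vectors $\Delta_0=\|\Delta\|_\infty(3,1,\dots,1)$ and $\Delta_1=\Delta_0+\Delta$ are admissible. They form a program of depth one that outputs the $i$-th bit of $z$ at $\alpha_z$. These $d$ programs are shattered and their sizes depend only on $c$, so Lemma~\ref{lem:reduction} proves (ii).

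\medskip
The last assertion follows from (i), (ii) and Theorem~\ref{thm:upper}.
\end{proof}

By Proposition~\ref{prop:sim}(b), the datasets $D_1^0,\dots,D_d^0$ are shattered by the losses $L_{\alpha,1}$. So for large $n$ the pseudo-dimension is also $\Theta(\Lambda+\log c)$. All datasets in each hard distribution have the same size, as in the formulation of \cite{BS24}.

\begin{remark}\label{rem:ties}
On our datasets, the learner repeats the trivial test $x_0$ once no split has positive gain. Theorem~\ref{thm:lower} therefore holds as stated for the variant that stops at that point.

Another variant forbids splits with an empty side and continues for $t$ rounds. For it, replace $x_0$ by $t$ coordinates placed first in the order, and replace each example by $2^t$ copies, one for each value of these coordinates. Every leaf has an unused new coordinate, of gain $0$. The run is unchanged while a positive gain exists. After that only new coordinates are tested, which halves all counts and does not change the loss. So for $m\ge2t$ and large $n$, the bound $\Omega(\epsilon^{-2}(\Lambda+\log c+\log\frac1\delta))$ holds for this variant too.
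\end{remark}

\section{Conclusion}

We have determined, up to constant factors, how many datasets are needed in the worst case to tune the $(\alpha,\beta)$-Tsallis criterion. The range of $\beta$ plays no role, and the number of classes enters only through an additive logarithm. The linear dependence on the tree size is real for $t\le m$. With a fixed number of classes, however, it appears only on exponentially large datasets.

Two questions remain. When $n$ and $c$ both grow and $t,m$ are unrestricted, our bounds place the pseudo-dimension between $\Omega(\log n)$ and $O(\min\{c\log n,\sqrt n\})$, and we do not know its order. It would also be useful to have a small explicit exponent in Lemma~\ref{lem:components}.

\begin{thebibliography}{BNVW17}

\bibitem[AB99]{AB99}
M.~Anthony and P.~Bartlett. {\em Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[BCR98]{BCR98}
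J.~Bochnak, M.~Coste, and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.

\bibitem[BDSV18]{BDSV18}
M.-F. Balcan, T.~Dick, T.~Sandholm, and E.~Vitercik. Learning to branch. In {\em ICML}, 2018.

\bibitem[BMM98]{BMM98}
P.~Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. {\em Neural Computation}, 10, 1998.

\bibitem[BNS25]{BNS25}
M.-F. Balcan, A.~T. Nguyen, and D.~Sharma. Algorithm configuration for structured Pfaffian settings. {\em Transactions on Machine Learning Research}, 2025. arXiv:2409.04367.

\bibitem[BNVW17]{BNVW17}
M.-F. Balcan, V.~Nagarajan, E.~Vitercik, and C.~White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. In {\em COLT}, 2017. arXiv:1611.04535.

\bibitem[BPSV22]{BPSV22}
M.-F. Balcan, S.~Prasad, T.~Sandholm, and E.~Vitercik. Improved sample complexity bounds for branch-and-cut. In {\em CP}, 2022. arXiv:2111.11207.

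\bibitem[BS24]{BS24}
M.-F. Balcan and D.~Sharma. Learning accurate and interpretable tree-based models. arXiv:2405.15911. Conference version: Learning accurate and interpretable decision trees, {\em UAI}, 2024. Theorem numbers refer to the arXiv version.

\bibitem[GR16]{GR16}
R.~Gupta and T.~Roughgarden. A PAC approach to application-specific algorithm selection. In {\em ITCS}, 2016.

\bibitem[Kho91]{Kho91}
A.~G. Khovanskii. {\em Fewnomials}. American Mathematical Society, 1991.

\bibitem[KM96]{KM96}
M.~Kearns and Y.~Mansour. On the boosting ability of top-down decision tree learning algorithms. In {\em STOC}, 1996.

\bibitem[KM97]{KM97}
M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. {\em Journal of Computer and System Sciences}, 54, 1997.

\bibitem[KPT15]{KPT15}
P.~Koiran, N.~Portier, and S.~Tavenas. A Wronskian approach to the real $\tau$-conjecture. {\em Journal of Symbolic Computation}, 68, 2015. arXiv:1205.1015.

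\bibitem[LLS01]{LLS01}
Y.~Li, P.~M. Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. {\em Journal of Computer and System Sciences}, 62, 2001.

\bibitem[NN26]{NN26}
A.~T. Nguyen and V.~A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.

\bibitem[SM75]{SM75}
B.~D. Sharma and D.~P. Mittal. New non-additive measures of entropy for discrete probability distributions. {\em Journal of Mathematical Sciences}, 10, 1975.

\bibitem[War68]{War68}
H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. {\em Transactions of the American Mathematical Society}, 133, 1968.

\bibitem[WSX16]{WSX16}
Y.~Wang, C.~Song, and S.-T. Xia. Improving decision trees by Tsallis entropy information metric method. In {\em IJCNN}, 2016.

\end{thebibliography}

\appendix

\section{Deferred proof from Section~\ref{sec:upper}}\label{app:components}

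Khovanskii's induction removes exponentials one at a time, at a cost for each. We apply it only to a bounded number of outer exponentials. The many exponentials in $\alpha$ stay in the coefficients, and are handled together at the end.

We use two classical facts. First, by Rolle's theorem, an exponential sum of length at most $\ell$ is identically zero or has fewer than $\ell$ real zeros. Second, let $Y\subseteq\R^e\times\R^k$ be a semialgebraic set with fibers $Y(\sigma)$, $\sigma\in\R^e$. Then whether $Y(\sigma)$ is empty is determined by the signs of finitely many polynomials in $\sigma$, and the number of connected components of $Y(\sigma)$ is bounded independently of $\sigma$ \cite[Chapter 2]{BCR98}.

\begin{definition}
Let $0\le r\le k$ and $\nu\ge1$. A function of $x=(\alpha,y_1,\dots,y_k)\in\R^{k+1}$ has {\it type} $(k,r,\nu)$ if it is a polynomial of degree at most $\nu$ in $y_1,\dots,y_k,e^{y_1},\dots,e^{y_r}$ whose coefficients are exponential sums in $\alpha$ of length at most $c^\nu$.
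\end{definition}

Lengths of exponential sums add under addition, multiply under multiplication, and do not increase under differentiation. Since $c\ge2$, sums, products and partial derivatives of functions of type $(k,r,\nu)$ have type $(k,r,\nu')$, where $\nu'$ depends only on $k$ and $\nu$. Below, $\nu'$ denotes any such number.

\begin{proposition}\label{prop:khov}
For all $k\ge r\ge0$ and $\nu\ge1$ there is a constant $C=C(k,r,\nu)$ such that the following hold for every $c\ge2$.
\begin{enumerate}
\item[$(\mathrm I_r)$] Any $k+1$ functions of type $(k,r,\nu)$ have at most $c^C$ common zeros that are nondegenerate, meaning that the Jacobian determinant is nonzero there.
\item[$(\mathrm{II}_r)$] The zero set of a function of type $(k,r,\nu)$ has at most $c^C$ connected components.
\end{enumerate}
\end{proposition}

\begin{proof}
Read each statement as holding for all $k$ and $\nu$. We prove $(\mathrm I_0)$, then $(\mathrm I_r)\Rightarrow(\mathrm{II}_r)$, and then $(\mathrm{II}_{r-1})\Rightarrow(\mathrm I_r)$.

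\medskip\noindent{\it Proof of $(\mathrm I_0)$.} The given functions $f_0,\dots,f_k$ and their Jacobian determinant $J$ are polynomials in $y$ of degree at most $\nu'$. Let $\sigma(\alpha)\in\R^e$ list all their coefficients, where $e$ depends only on $k,\nu$. For an arbitrary $\sigma\in\R^e$, consider the $k+2$ polynomials with coefficients $\sigma$, and let $Y(\sigma)$ be the set of $y$ at which the first $k+1$ vanish and the last does not. This semialgebraic family depends only on $k,\nu$. So there are polynomials $P_1,\dots,P_l$ whose signs determine whether $Y(\sigma)$ is empty, and a bound $l'$ on its number of components, all depending only on $k,\nu$.

The nondegenerate zeros are the pairs $(\alpha,y)$ with $y\in Y(\sigma(\alpha))$. By the inverse function theorem they are isolated, and hence countable. Each $P_i(\sigma(\alpha))$ is an exponential sum of length at most $c^{\nu'}$. Those that are not identically zero have at most $lc^{\nu'}$ zeros in total. On each open interval in the complement of these zeros, $Y(\sigma(\alpha))$ is always empty or always nonempty, and countability excludes the second case. At each of the remaining values of $\alpha$ the set $Y(\sigma(\alpha))$ is discrete, so it has at most $l'$ points. There are thus at most $ll'c^{\nu'}$ nondegenerate zeros.

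\medskip\noindent{\it Proof of $(\mathrm I_r)\Rightarrow(\mathrm{II}_r)$.} Suppose $\{f=0\}$ has at least $N$ components. By repeatedly splitting a disconnected piece, write it as a disjoint union of nonempty closed sets $Z_1,\dots,Z_N$, and pick $p_i\in Z_i$. Let $\rho(x)=e^\alpha+e^{-\alpha}+\|y\|_2^2$, and take $M>\max_i\rho(p_i)$. The sets $Z_i\cap\{\rho\le M\}$ are compact and disjoint, so they have disjoint bounded open neighborhoods $U_i$.

The function $f$ has no zero on the compact set $\partial U_i\cap\{\rho\le M\}$. For large $\mu$, the function $\psi=\mu f^2+\rho$ is therefore at least $M$ on every $\partial U_i$, while $\psi(p_i)<M$. For every sufficiently small $a\in\R^{k+1}$, the minimum of $\psi(x)-\langle a,x\rangle$ over $\overline{U_i}$ is then attained inside $U_i$. By Sard's theorem we may take $a$ to be a regular value of $\nabla\psi$. The $k+1$ coordinates of $\nabla\psi-a$ have type $(k,r,\nu')$ and at least $N$ nondegenerate common zeros. So $(\mathrm I_r)$ bounds $N$.

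\medskip\noindent{\it Proof of $(\mathrm{II}_{r-1})\Rightarrow(\mathrm I_r)$.} Let $f_0,\dots,f_k$ have type $(k,r,\nu)$ and Jacobian determinant $J$. Write $f_i(x)=\tilde f_i(x,e^{y_r})$, where $\tilde f_i(x,z)$ has type $(k+1,r-1,\nu)$. Put $\chi(x,z)=ze^{-y_r}$. Let $\tilde J(x,z)$ be the determinant with rows
\[
\nabla\tilde f_0,\ \dots,\ \nabla\tilde f_k,\ e^{y_r}\nabla\chi .
\]
The last row has $-z$ in the column of $y_r$, $1$ in the column of $z$, and zeros elsewhere. Hence $\tilde J$ has type $(k+1,r-1,\nu')$. Adding $z$ times the column of $z$ to the column of $y_r$ shows that $\tilde J(x,e^{y_r})=J(x)$.

The set $\Gamma=\{\tilde f_0=\dots=\tilde f_k=0,\ \tilde J\ne0\}$ is a one-dimensional manifold on which $\chi$ has no critical point. So no component of $\Gamma$ is a circle, and $\chi$ is strictly monotone on each component. The nondegenerate zeros of the $f_i$ correspond to the points of $\Gamma$ with $\chi=1$, and each component contains at most one of them. Finally, $\Gamma$ is homeomorphic to the zero set of $\sum_i\tilde f_i^2+(z'\tilde J-1)^2$, where $z'$ is a new variable. This function has type $(k+2,r-1,\nu')$, so $(\mathrm{II}_{r-1})$ bounds the number of components of $\Gamma$.
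\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:components}]
Write $F=\sum_{j=1}^6\omega_jS_j^\beta$ and $F'=\sum_{j=7}^{12}\omega_jS_j^\beta$. Introduce variables $u_j,u_j'$ for $j\le12$, and consider
\[
\sum_{j=1}^{12}\Big(\big(e^{u_j}-S_j(\alpha)\big)^2+(u_j'-\beta u_j)^2\Big)+\Big(\sum_{j=1}^6\omega_je^{u_j'}-a\Big)^2+\Big(\sum_{j=7}^{12}\omega_je^{u_j'}-a'\Big)^2 .
\]
Its zero set is the graph over $\{F=a,\ F'=a'\}$ of the continuous functions $u_j=\ln S_j(\alpha)$ and $u_j'=\beta\ln S_j(\alpha)$. The two sets are therefore homeomorphic. The displayed function has degree at most $4$ in $\beta,u_j,u_j',e^{u_j},e^{u_j'}$, and its coefficients have length at most $12c^2+1\le c^6$. So it has type $(25,24,6)$, and Proposition~\ref{prop:khov} gives the lemma with $C=C(25,24,6)$.
\end{proof}

\end{document}
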